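# Learning Correlated Equilibria with Reward Machines Without Building Their Product

Claude

*Autonomous unpublished manuscript*

## Summary

Subramanian et al. (2026) state finite-time bounds for agents that learn in a general-sum stochastic game, each knowing only its own reward machine (RM). They assume that one agent's RM state determines all the others, and that every stage game has a globally optimal or saddle-point equilibrium.

We drop both assumptions. Under a covering assumption alone, agents can separately learn tables of the same size as before. A mediator then combines these tables into an approximate correlated equilibrium, which is a Nash equilibrium when the game is turn-based. With simultaneous moves, we prove that finding an approximate Nash equilibrium is PSPACE-hard.

## Contribution(s)

1. A finite-time equilibrium guarantee for all finite games with RMs, assuming only a covering time. The equilibrium is correlated in general and Nash in turn-based games. The bound is linear in the covering time and cubic in the horizon.
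   **Context:** The analysis of Subramanian et al. (2026) needs both structural assumptions and is at least quartic in both quantities.

2. Given a simulator during training and play, a correlated-equilibrium algorithm whose cost is polynomial in the number of agents.
   **Context:** V-learning (Jin et al., 2021) avoids enumerating joint actions. Its cost still scales with the number of joint RM states, which can be exponential in the number of agents.

3. Lower bounds that explain the restrictions above, including PSPACE-hardness of finding any approximate Nash equilibrium.
   **Context:** The closest hardness result for automaton objectives (Rajasekaran & Vardi, 2021) concerns equilibria with a prescribed set of winners.

## Abstract

We study fully observed, discounted, general-sum stochastic games in which each agent has its own reward machine. Let $H=1/(1-\gamma)$. Suppose that every window of $L$ steps visits each environment state and joint action $\kappa$ times, with conditional probability at least $1/2$. For $\epsilon\le\sqrt H$, we show that
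$$\tilde O\big(L+(L/\kappa)H^3/\epsilon^2\big)$$
steps let each agent, using only its own machine, learn tables from which a mediator plays an $\epsilon$-correlated equilibrium. The equilibrium is enforced by threats, and the product of the machines is never built. In turn-based games it is an $\epsilon$-Nash equilibrium. If the stage equilibria are global optima or saddle points, and the agents know which, the same bound holds for estimating Nash Q-values. With a simulator during training and play, a second algorithm finds an $\epsilon$-correlated equilibrium at cost polynomial in the number of agents. In contrast, finding an $\epsilon$-Nash equilibrium is PSPACE-hard for inverse-polynomial $\epsilon$, even with $2\times2$ stage games.

## 1 Introduction

A reward machine is an automaton that reads the states of an environment and emits rewards. An agent that knows its machine can replay each observed transition from every machine state (Toro Icarte et al., 2022). Subramanian et al. (2026) bring this idea to general-sum games through their CROM algorithm. Their main results, Theorems 4–6, assert convergence to Nash Q-values and bound the time needed.

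Two of their hypotheses exclude most games. Their Assumption 3 says that each agent's RM state determines everyone else's. It can be enforced by giving each agent the product of all the machines, but $N$ machines with $m$ states have a product with $m^N$ states. Their Assumption 4 requires a globally optimal or saddle-point equilibrium in every stage game.

Without these hypotheses, an agent's equilibrium value depends on all the machines. However, the value that it can secure against the others depends only on its own. We learn upper and lower certificates for this security value. We then combine them at each visited state, using a classical threat construction (Solan & Vieille, 2002). Our results are as follows.

1. Under a covering assumption, separately learned tables yield an $\epsilon$-correlated equilibrium in every game, and an $\epsilon$-Nash equilibrium in turn-based games. Under Assumption 4, with the applicable alternative known, we recover Nash Q-values at an improved rate without Assumption 3 (Theorem 1).
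2. With a simulator during training and play, threats can be learned only where they are needed. This also avoids enumerating joint actions (Theorem 2).
3. In general games our conclusion is weaker than Nash equilibrium, and our threats need not be credible. Unless PSPACE = BPP, neither feature can be removed in polynomial time (Theorem 3).

## 2 Background

A stochastic game has agents $1,\dots,N$, a finite state set $S$, an initial state, and finite action sets $A^j(s)$. Write $A(s)=\prod_jA^j(s)$ and $Z=\{(s,a):a\in A(s)\}$. The kernel $p(\cdot\mid s,a)$ is unknown. Rewards lie in $[0,1]$ and are discounted by $\gamma<1$, and $H=1/(1-\gamma)$. States and past actions are public. The game is *turn-based* if at most one agent has a choice at each state.

A profile of independently randomized, history-dependent policies is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if no agent can gain more than $\epsilon$ by changing its policy.

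A *mediator* draws a joint action at each step, as a function of the past, and privately recommends to each agent its component. It is an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if no agent can gain more than $\epsilon$ while the others obey. A deviation may use the whole public history and all recommendations that the deviator has received so far. This is the extensive-form notion of correlated equilibrium. Both definitions refer to the initial state unless stated otherwise.

For $\mu\in\Delta(A(s))$ and $q:A(s)\to\mathbb R$, write $\mu q=\mathbb E_{a\sim\mu}q(a)$ and
$$\rho^j(\mu,q)=\max_{\phi:A^j(s)\to A^j(s)}\mathbb E_{a\sim\mu}\big[q(\phi(a^j),a^{-j})-q(a)\big]\ge0 .$$
Taking $\phi$ constant gives
$$\max_b q(b,\mu^{-j})\le\mu q+\rho^j(\mu,q),\tag{1}$$
where $\mu^{-j}$ is the marginal on the other agents. A *stage CE* of $(q^1,\dots,q^N)$ is a $\mu$ with $\rho^j(\mu,q^j)=0$ for all $j$. One always exists and can be found by linear programming.

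## 3 Related Work

The stage-game assumption comes from Nash Q-learning (Hu & Wellman, 2003). Littman (2001) observed that an agent who knows which alternative holds can use a "friend" or "foe" update involving only its own rewards. We use his two operators. Greenwald & Hall (2003) play stage CEs of learned Q-tables. For automaton objectives, Adalat et al. (2026) give conditional convergence guarantees for Nash Q-learning on the product automaton.

Covering-time analyses of Q-learning include Even-Dar & Mansour (2003) and the single-agent bound $\tilde O(LH^5/\epsilon^2)$ of Li et al. (2021). With a generative model, $\tilde\Theta(H^3/\epsilon^2)$ samples per pair is the minimax rate for one agent (Azar et al., 2013). It also suffices for zero-sum values (Zhang et al., 2023). Our estimator adapts the monotone variance reduction of Sidford et al. (2018) and the truncation of Jin et al. (2024). We do not claim those techniques as new.

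Threats based on individual minmax values are classical. Thuijsman & Raghavan (1997) use them in perfect-information games, and Brihaye et al. (2013) use them to obtain equilibria with small memory. Kontogiannis & Spirakis (2008) use correlated threats to compute equilibria of repeated games. Closest to our mediator is the existence proof of Solan & Vieille (2002), which plays equilibria of stage games built from minmax values. We use the fact that this construction decomposes across RMs. We also show that it tolerates learned tables and does not need exact minmax values.

V-learning and related methods avoid joint actions but scale with the state space (Jin et al., 2021; Song et al., 2021). Extensions to large state spaces need realizability assumptions (Cui et al., 2023), which tables indexed by one RM need not satisfy. Etesami (2026) avoids a product state space when agents control independent chains and deviate using only local states. Our deviators may track every machine. Our optimistic updates along rollouts resemble real-time dynamic programming (Barto et al., 1995).

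Finding stationary equilibria is PPAD-hard even with correlation (Daskalakis et al., 2022). Our hardness proof combines the protocol for IP = PSPACE (Shamir, 1992; Shen, 1992) with the idea of encoding numbers in mixed strategies (Daskalakis et al., 2009). Paying agents for forecasts also appears in rational proofs (Azar & Micali, 2012).

## 4 Reward Machines For Stochastic Games

**Definition 1 (SGRRM).** In a stochastic game with rewards specified by RMs, agent $j$ has a finite set $U^j$ of RM states, including an initial one. When the environment enters $s'$, the machine reads the label of $s'$ and moves deterministically from $u$ to a state written $us'$. It pays a reward $r^j(u,s')\in[0,1]$ determined by the pair $(u,us')$.

A *joint state* is $(s,\mathbf u)=(s,u^1,\dots,u^N)$. Let $m=\max_j|U^j|$. For $V:S\times U^j\to\mathbb R$, define
$$y_V(u,s')=r^j(u,s')+\gamma V(s',us'),\qquad (BV)(s,u,a)=\mathbb E_{s'\sim p(\cdot\mid s,a)}\,y_V(u,s').$$
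We omit the agent index when it is clear.

A *stage operator* $\Phi$ splits the agents, at each $(s,u)$, into a maximizing team and a minimizing team. Then $(\Phi Q)(s,u)$ is the value of the zero-sum game $Q(s,u,\cdot)$, where each team may correlate its actions. Under the *friend* operator everyone maximizes. Under agent $j$'s *foe* operator only $j$ does:
$$(\Phi Q)(s,u)=\min_{\nu\in\Delta(A^{-j}(s))}\max_b Q(s,u,b,\nu).$$
The map $\Phi B$ is a monotone $\gamma$-contraction. Let $V_\Phi$ be its fixed point and $Q_\Phi=BV_\Phi$.

**Definition 2 (Bracket).** An *$\epsilon$-bracket* for $\Phi$ consists of four tables with entries in $[0,H]$ such that
$$\underline V\le\Phi\underline Q,\quad \underline Q\le B\underline V,\qquad \overline V\ge\Phi\overline Q,\quad \overline Q\ge B\overline V,\qquad \overline Q-\underline Q\le\epsilon .$$

By monotonicity, every bracket satisfies $\underline Q\le Q_\Phi\le\overline Q$.

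## 5 MARL with Reward Machines

### 5.1 Counterfactual Brackets for Reward Machines (CBRM)

Each agent queues the successors observed at every $(s,a)\in Z$. A *batch of size $n$* removes the next $n$ successors from every queue, waiting until they are available. Each successor is used for all of the agent's RM states. Set
$$I=\lceil\log_2(2H/\epsilon)\rceil,\qquad K=\lceil3H\rceil+1,\qquad \iota=\ln(12NIK|U^j||Z|/\delta).$$

**Algorithm 1: lower tables for agent $j$**

1. Set $V=0$ and $Q=0$.
2. For $e=0,\dots,I-1$:
   - Set $\Delta=2^{-e}H$, $\ \alpha=\frac1{64}\min\{\Delta H^{-3/2},H^{-1}\}$ and $\eta=\Delta/(32H)$.
   - Take a batch of size $\lceil2\iota/\alpha^2\rceil+1$. For each $(s,u,a)$, compute the sample mean $\hat y$ and unbiased sample variance $\hat\sigma^2$ of $y_V(u,s')$. Set $g=\hat y-\alpha\hat\sigma-2\alpha^2H$.
   - Repeat $K$ times:
     - Set $Q\leftarrow\max\{Q,g-\eta\}$, and then $V^+\leftarrow\min\{V+\Delta/H,\Phi Q\}$.
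     - Take a batch of size $\lceil512K\iota\rceil$. Add to each $g(s,u,a)$ the sample mean of $\gamma(V^+-V)(s',us')$.
     - Set $V\leftarrow V^+$.
3. Return $(\underline V,\underline Q)=(V,Q)$.

CBRM runs Algorithm 1 a second time, with rewards $1-r^j$ and with the two teams exchanged. Subtracting the resulting tables from $H$ gives $(\overline V,\overline Q)$.

After learning, the agents give their machines and tables to a *trigger mediator*, which runs the $N$ machines side by side.

- While everyone has obeyed, it draws the recommendation at time $t$ from a distribution $\mu_t$.
- Once an agent $j$ disobeys, it draws the others' recommendations at all later steps from a threat $\nu^j(s,u^j)\in\Delta(A^{-j}(s))$. Agent $j$ receives a fixed recommendation. If several agents first disobey together, the smallest index is used.

For CBRM with foe operators, $\mu_t$ is a stage CE of $(\underline Q^j(s_t,u_t^j,\cdot))_j$, and $\nu^j(s,u)$ attains the minimum in $(\Phi\overline Q^j)(s,u)$.

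### 5.2 Rehearsed Threats for Reward Machines (RTRM)

The foe operator searches over all joint actions. RTRM avoids this search through the following observation. If a stage CE gives agent $j$ less than its current threat value, then by (1) that CE itself supplies a better threat.

Suppose that a simulator samples $p(\cdot\mid s,a)$ on request. Agent $j$ keeps a table $W^j$ on $S\times U^j$. A *rehearsal* at $(s,\mathbf u)$ has $R$ rounds, in which each agent runs the swap-regret algorithm of Blum & Mansour (2007).

In round $i$, the agents independently draw actions $a_i^j$. For every $j$ and $b\in A^j(s)$, one simulator call at $(s,(b,a_i^{-j}))$ returns a state $s'$, and agent $j$ records the payoff $v_i^j(b)=y_{W^j}(u^j,s')$. The rehearsal outputs the uniform distribution $\mu$ on $a_1,\dots,a_R$ and the averages $\hat v^j=R^{-1}\sum_iv_i^j(a_i^j)$. Agent $j$ *raises an alarm* if $\hat v^j<W^j(s,u^j)-3\eta$.

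**Algorithm 2: RTRM** (Appendix D sets $\eta,R,h,n$)

1. Set every $W^j$ to $H$ and choose arbitrary pure threats $\nu^j$.
2. Run $n$ rollouts of $h$ steps from the initial joint state. At each step, rehearse and then draw the joint action from $\mu$.
3. At the first alarm, raised by $j$ at $(s,\mathbf u)$, set $W^j(s,u^j)\leftarrow\hat v^j+2\eta$ and $\nu^j(s,u^j)\leftarrow\mu^{-j}$. Restart line 2.
4. If line 2 ends without an alarm, freeze the tables. Return the trigger mediator that obtains each $\mu_t$ from a fresh rehearsal.

## 6 Theoretical Results

Numbered assumptions refer to Subramanian et al. (2026). Ours are lettered.

**Assumption C (covering).** After every history of the training trajectory, with probability at least $1/2$, the next $L$ steps visit every $(s,a)\in Z$ at least $\kappa\ge1$ times.

Their Assumption 5, applied to consecutive windows as in their proof, requires every triple $(s,u^j,a)$ to be visited. It therefore implies Assumption C with $\kappa=m$. Assumption C does not require all RM states to be visited.

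**Assumption S (known stage type; used only in Theorem 1(c)).** There is a stationary Nash equilibrium, with Q-functions $Q_*^j$, whose stage profile at every reachable joint state is a global optimum or a saddle point. Each agent knows, as a function of $(s,u^j)$, an alternative that applies.

A global optimum gives every agent its largest stage payoff. A saddle point $\pi$ satisfies $q^j(\pi^j,a^{-j})\ge q^j(\pi)\ge q^j(a^j,\pi^{-j})$ for all $j$ and $a$.

**Theorem 1.** *Consider an SGRRM satisfying Assumption C, and let $0<\epsilon\le H$ and $0<\delta<1/2$. With probability at least $1-2\delta$, all agents running CBRM obtain $\epsilon$-brackets within*
$$T=O\!\left(\frac L\kappa\Big(\frac{H^3}{\epsilon^2}+H^2\log\frac{2H}\epsilon\Big)\log\frac{Nm|Z|H^2}{\epsilon\delta}+L\log\frac1\delta\right)$$
*steps. On this event:*

*(a) With foe operators, the trigger mediator is an $\epsilon$-CE from every joint state.*

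*(b) If the game is also turn-based, the mediator can be chosen deterministic. It is then a pure $\epsilon$-NE from every joint state.*

*(c) Under Assumption S, let the agents use the friend operator at global optima and the foe operator at saddle points. Then $|\underline Q^j(s,u^j,a)-Q^j_*(s,\mathbf u,a)|\le\epsilon$ for all $j$, all $a$ and all reachable $(s,\mathbf u)$.*

*Beyond reading the trajectory, agent $j$ uses time polynomial in $|U^j|$, $|Z|$, $H$, $1/\epsilon$ and $\log(N/\delta)$. The mediator solves one linear program of size polynomial in $N$ and $|A(s)|$ per step.*

The set $Z$ can itself be exponential in $N$. The next result removes this dependence. Let $A_{\max}=\max_{j,s}|A^j(s)|$.

**Theorem 2.** *Suppose that a simulator is available during training and play. For every SGRRM, $0<\epsilon\le H$ and $0<\delta<1$, RTRM returns an $\epsilon$-CE from the initial joint state with probability at least $1-\delta$. Training, and each step of play, use time and simulator calls polynomial in $N$, $|S|$, $m$, $A_{\max}$, $H$, $1/\epsilon$ and $\log(1/\delta)$.*

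The remaining results show that the main restrictions in these theorems are needed.

**Theorem 3.** *Unless PSPACE = BPP, no polynomial-time algorithm can take an explicit SGRRM and return, with probability at least $0.9$, a polynomial-time implementation of either of the following:*

*(a) an $\epsilon$-NE, in games where at most two agents have a choice at each state, each between two actions;*

*(b) a mediator whose continuation after every history is an $\epsilon$-CE, in turn-based games.*

*Here "polynomial" refers to the input size, $H$ and $1/\epsilon$. Both statements hold for machines with a bounded number of states.*

Under Assumption 3 there are at most $|S|m$ reachable joint states, and backward induction solves case (a) in polynomial time. The hardness in (a) is therefore due to dropping that assumption.

**Proposition 1.** *For every $T$, there are two seven-state, two-agent SGRRMs with the same machines and $\gamma=1/2$ that have the following properties. Each has a unique stationary Nash Q-function, whose stage games satisfy Assumption 4. Both satisfy Assumption 3. Both satisfy Assumption 5, with $L$ independent of $T$, whenever joint-action probabilities are bounded below by a positive constant. No algorithm using $T$ steps estimates the Nash Q-function within $1/40$, with probability at least $2/3$, in both games.*

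Hence the finite-time Theorems 5 and 6 of Subramanian et al. cannot hold as stated when Assumption 4 is read as a condition on the game. Assumption S supplies the missing information.

**Proposition 2.** *There is a family of $N$-agent SGRRMs with $|S|,H=O(N)$, binary actions and machines of bounded size for which the following holds. If the returned mediator has no access to the kernel, then learning a $1/(60N^2)$-CE with probability at least $2/3$ requires $\Omega(2^N)$ samples.*

**Significance of Results:** For $\epsilon\le\sqrt H$, Assumption 5 and Theorem 1 give $T=\tilde O(L+(L/m)H^3/\epsilon^2)$. Each environment pair is sampled at the single-agent minimax rate, up to logarithms.

By comparison, the proof of Theorem 5 of Subramanian et al. (their Lemma 11) needs a warm-up time of order
$$\big((L/|U^j|)^{1+3\omega}H^4/\epsilon^2\big)^{1/\omega},\qquad \omega\in(1/2,1),$$
up to logarithms. Their theorem prints the outer exponent $1-\omega$, which would contradict the $\epsilon^{-2}$ lower bound, so we compare with the proof.

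The larger gain is in scope. To our knowledge, Theorems 1(a) and 2 are the first equilibrium guarantees for arbitrary general-sum SGRRMs whose cost is polynomial in the total size of the machines.

## 7 Concluding Remarks

Given coverage or a simulator, tables indexed by a single reward machine suffice to learn a correlated equilibrium of any SGRRM. For Nash equilibria, the boundary lies between one mover per state, where the problem is polynomial, and two movers, where it is PSPACE-hard. We leave open the best polynomial in Theorem 2.

## References

- O. Adalat, E. Hamel-De le Court, F. Belardinelli. Learning rational strategies for temporal objectives in multi-agent systems. arXiv:2610.22287, 2026.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- P. Azar, S. Micali. Rational proofs. *STOC*, 2012.
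- A. Barto, S. Bradtke, S. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 1995.
- A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
- T. Brihaye, J. De Pril, S. Schewe. Multiplayer cost games with simple Nash equilibria. *LFCS*, 2013.
- Q. Cui, K. Zhang, S. Du. Breaking the curse of multiagents in a large state space. arXiv:2302.03673, 2023.
- C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991, 2022.
- S. R. Etesami. Fully online decentralized learning in stochastic games with unknown independent chains. arXiv:2610.01181, 2026.
- E. Even-Dar, Y. Mansour. Learning rates for Q-learning. *JMLR*, 2003.
- A. Greenwald, K. Hall. Correlated Q-learning. *ICML*, 2003.
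- J. Hu, M. Wellman. Nash Q-learning for general-sum stochastic games. *JMLR*, 2003.
- C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning. arXiv:2110.14555, 2021.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.
- S. Kontogiannis, P. Spirakis. Equilibrium points in fear of correlated threats. *WINE*, 2008.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Sample complexity of asynchronous Q-learning. *IEEE Trans. Inf. Theory*, 2021.
- M. Littman. Friend-or-foe Q-learning in general-sum games. *ICML*, 2001.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- S. Rajasekaran, M. Vardi. Nash equilibria in finite-horizon multiagent concurrent games. *AAMAS*, 2021.
- A. Shamir. IP = PSPACE. *JACM*, 1992.
- A. Shen. IP = PSPACE: simplified proof. *JACM*, 1992.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
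- E. Solan, N. Vieille. Correlated equilibrium in stochastic games. *Games and Economic Behavior*, 2002.
- Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.
- Subramanian et al. MARL with RMs for mixed cooperative-competitive environments. *Reinforcement Learning Journal*, 2026.
- F. Thuijsman, T. E. S. Raghavan. Perfect information stochastic games and related classes. *Int. J. Game Theory*, 1997.
- R. Toro Icarte, T. Klassen, R. Valenzano, S. McIlraith. Reward machines: exploiting reward function structure in reinforcement learning. *JAIR*, 2022.
- K. Zhang, S. Kakade, T. Başar, L. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *JMLR*, 2023.

## A Appendix Preamble

Appendix B lists limitations. Appendices C, D and E prove Theorems 1, 2 and 3. Appendix F proves the two propositions.

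## B Limitations

1. CBRM learns without communication, but execution requires the machines and tables to be shared, even in turn-based games.
2. The equilibrium guarantees concern execution. Training, sharing and rehearsals are assumed to be carried out faithfully.
3. We do not optimize social welfare among equilibria.
4. The results concern finite, fully observed games. We report no experiments.

## C Proof of Theorem 1

**Proof Sketch:** Each epoch of Algorithm 1 halves the error while preserving the bracket inequalities. The lower table bounds the return from obeying, and the upper table bounds the return from disobeying. Only the first disobedience matters, so the width of the bracket is paid once.

**Lemma 1.** *For any stage operator $\Phi$, CBRM returns an $\epsilon$-bracket to agent $j$ with probability at least $1-\delta/N$. It uses $M=O(\iota(H^3/\epsilon^2+IH^2))$ successors per pair.*

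*Proof.* Draw in advance an i.i.d. sequence from each $p(\cdot\mid s,a)$, and let the $i$th visit to $(s,a)$ use its $i$th entry. This preserves the law of the trajectory. Batch sizes are deterministic, so each batch is a fixed segment of these sequences and is independent of earlier batches.

Write $V_*=V_\Phi$ and $Q_*=Q_\Phi$. Let $\sigma_*(s,u,a)$ be the standard deviation of $y_{V_*}(u,s')$. We show inductively that each epoch begins with
$$0\le V\le\Phi Q,\qquad 0\le Q\le BV,\qquad V\ge V_*-\Delta.\tag{2}$$
This holds initially. The first two conditions imply $V\le V_*$ and $Q\le Q_*$. Within an epoch, index the iterates by $k=0,\dots,K$. Since $V_{k-1}\le\Phi Q_{k-1}\le\Phi Q_k$, we have $0\le V_k-V_{k-1}\le\Delta/H$.

*Concentration.* Let $\sigma$ be the standard deviation of $y_{V_0}\in[0,H]$, so that $\sigma\le\sigma_*+\Delta$. Bernstein's inequality gives $|\hat y-BV_0|\le\alpha\sigma+\alpha^2H$. For $n$ samples, Theorem 10 of Maurer & Pontil (2009) gives $|\hat\sigma-\sigma|\le H\sqrt{2\iota/(n-1)}\le\alpha H$. Each bound fails with probability at most $2e^{-\iota}$ per entry. Together they yield
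$$BV_0-2\alpha(\sigma_*+\Delta)-4\alpha^2H\le g_0\le BV_0 .\tag{3}$$

Let $n'$ be the inner batch size. Each entry of $g_k-g_0-(BV_k-BV_0)$ is a sum of at most $Kn'$ martingale differences, each ranging over an interval of length $\Delta/(Hn')$. By the Azuma–Hoeffding inequality,
$$|g_k-g_0-(BV_k-BV_0)|\le\eta\tag{4}$$
except with probability $2e^{-n'/(512K)}\le2e^{-\iota}$. Over both runs, the total failure probability is at most $2I|U^j||Z|(4+2K)e^{-\iota}\le\delta/N$. Assume from now on that no failure occurs.

By (3) and (4), $g_{k-1}-\eta\le BV_{k-1}\le BV_k$. Hence the first two conditions in (2) are preserved. Also,
$$Q_k\ge BV_{k-1}-\xi,\qquad \xi:=2\alpha\sigma_*+\frac{\Delta}{8H}\le\frac\Delta5,\tag{5}$$
because $2\alpha\Delta+4\alpha^2H+2\eta\le(\frac1{32}+\frac1{1024}+\frac1{16})\Delta/H$ and $\sigma_*\le H/2$. This leaves room to round $g-\eta$ down by $\Delta/(64H)$, which keeps all numbers polynomially long.

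*Accumulated error.* Let $W\le V_*$ be the fixed point of $W=\Phi(BW-\xi)$. At each $(s,u)$, pair an optimal strategy of the maximizing team in $Q_*$ with an optimal strategy of the minimizing team in $BW-\xi$. Call their product $\mu$, and let $P$ be the resulting transition matrix on $S\times U^j$. Then $V_*\le\mu Q_*$ and $W\ge\mu(BW-\xi)$, so
$$V_*-W\le\sum_{t\ge0}\gamma^tP^t(\mu\xi).$$

Write $V_*'$ for the value at the next state. We have $y_{V_*}^2-\gamma^2(V_*')^2=r^j\,(y_{V_*}+\gamma V_*')\le2H$, and $\mu(Q_*^2)\ge(\mu Q_*)^2\ge V_*^2$. Therefore
$$\mu(\sigma_*^2)\le2H+\gamma P(V_*^2)-V_*^2 .$$
Telescoping gives $\sum_t\gamma^tP^t\mu(\sigma_*^2)\le2H^2$. By Cauchy–Schwarz, $\sum_t\gamma^tP^t\mu\sigma_*\le\sqrt{2H^3}$. Thus
$$V_*-W\le2\alpha\sqrt{2H^3}+\Delta/8\le\Delta/5 .$$

*Progress.* We claim that $V_k\ge W-\gamma^k\Delta$. This holds for $k=0$ by (2). If it holds for $k-1$, then (5) gives $\Phi Q_k\ge W-\gamma^k\Delta$. Also $V_{k-1}+(1-\gamma)\Delta\ge W-\gamma^k\Delta$. These two bounds prove the claim for $k$.

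Since $\gamma^{K-1}\le e^{-3}<1/20$, we obtain $V_K\ge V_{K-1}\ge V_*-\Delta/4$. By (5), $Q_K\ge Q_*-\Delta/2$. So (2) holds for the next epoch, and at the end $\underline Q\ge Q_*-\epsilon/2$.

*Upper tables.* The second run uses operators with $B'(H-V)=H-BV$ and, by the minimax theorem, $\Phi'(H-Q)=H-\Phi Q$. The same argument gives the upper bracket inequalities and $\overline Q\le Q_*+\epsilon/2$. Summing the batch sizes gives $M$. ∎

The next lemma also serves for Theorem 2.

**Lemma 2.** *Consider a trigger mediator, whose distributions $\mu_t$ may be random, and fix an agent $j$. Suppose that tables $V,W,q$ and a number $\epsilon_0\ge0$ satisfy $q\le BV$, $\ BW\le q+\epsilon_0$, and*
$$\max_b\,(BW)(s,u,b,\nu^j(s,u))\le W(s,u)\quad\text{for all }(s,u).\tag{6}$$
*Put $q_t=q(s_t,u_t^j,\cdot)$ and $\lambda_t=(V(s_t,u_t^j)-\mu_tq_t)_+$. Then every deviation by $j$ gains at most*
$$\epsilon_0+\mathbb E\sum_{t\ge0}\gamma^t\big(\rho^j(\mu_t,q_t)+\lambda_t\big),$$
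*where the expectation is under obedient play.*

*Proof.* It suffices to consider deterministic deviations. Couple deviating and obedient play until the first disobedience, at time $\tau$. Let $\mathcal F_t$ contain everything that precedes the draw of the recommendation $a_t$, including $\mu_t$. On the event $\{\tau\ge t\}\in\mathcal F_t$, the deviator plays $\phi_t(a_t^j)$ for an $\mathcal F_t$-measurable map $\phi_t$.

Condition on $\tau=t$, $\mathcal F_t$ and $a_t$. Iterating (6) shows that the deviator's return from time $t+1$ is at most $W$ at the state reached. Its return from time $t$ is therefore at most
$$q_t(\phi_t(a_t^j),a_t^{-j})+\epsilon_0 .$$
Under obedience, $\mu_i(BV)(s_i,u_i^j,\cdot)\ge V(s_i,u_i^j)-\lambda_i$ at every time $i$. Iterating this inequality shows that the obedient return from time $t$ is at least
$$q_t(a_t)-\mathbb E\Big[\sum_{i>t}\gamma^{i-t}\lambda_i\ \Big|\ \mathcal F_t,a_t\Big].$$
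The total gain is thus at most
$$\epsilon_0+\mathbb E\sum_i\gamma^i\lambda_i+\sum_t\gamma^t\,\mathbb E\Big[\mathbf 1_{\tau\ge t}\big(q_t(\phi_t(a_t^j),a_t^{-j})-q_t(a_t)\big)\Big].$$
We could replace $\tau=t$ by $\tau\ge t$ because the difference vanishes when $\tau>t$. Given $\mathcal F_t$, that difference has mean at most $\rho^j(\mu_t,q_t)$. ∎

*Proof of Theorem 1.* Take the largest $M$ over the agents. Consider $w=\lceil4M/\kappa+8\ln(1/\delta)\rceil$ consecutive windows of length $L$. By Assumption C and the Azuma–Hoeffding inequality, at least $w/4$ of them visit every pair $\kappa$ times, except with probability $e^{-w/8}\le\delta$. Lemma 1 and a union bound give the brackets and the bound on $T$. The running times follow because stage values and stage CEs are given by linear programs.

(a) Apply Lemma 2 with $V=\underline V^j$, $W=\overline V^j$, $q=\underline Q^j$ and $\epsilon_0=\epsilon$. The bracket inequalities and the choice of $\nu^j$ give its hypotheses. Since $\mu_t$ is a stage CE, $\rho^j(\mu_t,q_t)=0$. By (1),
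$$\mu_tq_t\ge\max_bq_t(b,\mu_t^{-j})\ge(\Phi\underline Q^j)(s_t,u_t^j)\ge\underline V^j(s_t,u_t^j),$$
so $\lambda_t=0$. The argument applies from any joint state.

(b) Let $\mu_t$ be a point mass on an action that maximizes the mover's lower table. This is a stage CE. The threats can also be pure, since only one agent moves. Recommendations are then functions of the public history, so they define a pure policy profile. By (a), it is an $\epsilon$-NE.

(c) At a global optimum, agent $j$'s equilibrium value is the friend value of $Q_*^j(s,\mathbf u,\cdot)$. At a saddle point, it is the foe value. Let $D$ be the largest value of $|Q_*^j(s,\mathbf u,a)-Q_\Phi(s,u^j,a)|$ over reachable joint states and actions. Stage operators are nonexpansive, so the Bellman equations give $D\le\gamma D$. Thus $D=0$, and the bracket gives the claim. ∎

## D Proof of Theorem 2

**Proof Sketch:** Every alarm lowers an entry of one of the small tables $W^j$, so alarms are few. Training stops only when alarms are unlikely along obedient play. Lemma 2 then applies.

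*Proof.* Set
$$\eta=\frac{\epsilon}{10H},\qquad \theta=\frac{\epsilon}{8H^2},\qquad h=\lceil H\ln(1/\theta)\rceil,\qquad J=\lceil N|S|mH/\eta\rceil+1,$$
$$n=\lceil\theta^{-1}\ln(2J/\delta)\rceil,\qquad \beta=\min\{\theta,\delta/(2Jnh)\}.$$

*Rehearsals.* Write $q^j=(BW^j)(s,u^j,\cdot)$. Call a rehearsal *accurate* if $\rho^j(\mu,q^j)\le\eta$ and $|\hat v^j-\mu q^j|\le\eta$ for all $j$.

For every sequence of payoff vectors $v_i$ with entries in $[0,H]$, the distributions $x_i$ of the Blum–Mansour algorithm satisfy
$$\max_\phi\sum_{i\le R}\sum_bx_i(b)\big(v_i(\phi(b))-v_i(b)\big)=O\big(HA_{\max}\sqrt{R\ln(2A_{\max})}\big).$$
Fix $j$ and $\phi$, and condition on the earlier rounds. The $i$th summand then has the same mean as $q^j(\phi(a_i^j),a_i^{-j})-q^j(a_i)$, because the agents draw independently. Likewise, $v_i^j(a_i^j)$ has the same conditional mean as $q^j(a_i)$.

Apply the Azuma–Hoeffding inequality, with a union bound over the agents and the at most $A_{\max}^{A_{\max}}$ maps $\phi$. A suitable
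$$R=O\big(H^2A_{\max}^2\eta^{-2}\ln(2NA_{\max}/\beta)\big)$$
makes each rehearsal accurate with conditional probability at least $1-\beta$.

*Training.* Each alarm lowers an entry by more than $\eta$, and entries remain nonnegative. Line 2 therefore starts at most $J$ times. Training uses at most $Jnh$ rehearsals, and each threat is a list of at most $R$ action profiles. This proves the cost bounds. All training rehearsals are accurate with probability at least $1-\delta/2$.

On that event, (6) always holds for every $W^j$. It holds initially because $BW^j\le H$. Lowering $W^j$ can only decrease its left side. At the updated entry, (1) gives
$$\max_bq^j(b,\mu^{-j})\le\mu q^j+\eta\le\hat v^j+2\eta,$$
and the right side is the new value of that entry.

Suppose that the current tables give a rollout an alarm probability above $\theta$. Then line 2 completes without an alarm with probability at most $e^{-n\theta}\le\delta/(2J)$. So, except with probability $\delta/2$, the final tables have rollout alarm probability at most $\theta$.

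*Play.* Apply Lemma 2 with $V=W=W^j$, $q=BW^j$ and $\epsilon_0=0$. At every step,
$$\rho^j(\mu_t,q_t)+\lambda_t\le5\eta+2H\,\mathbf 1_{\text{inaccurate}}+H\,\mathbf 1_{\text{alarm}} .$$
An alarm has probability at most $\theta$ at each time $t<h$, and $\gamma^h\le\theta$. The gain is therefore at most
$$5\eta H+2H^2\beta+H^2(\theta+\gamma^h)\le\epsilon/2+4H^2\theta=\epsilon.\qquad∎$$

## E Proof of Theorem 3

**Proof Sketch:** A matching-pennies game forces an agent to produce a nearly unbiased forecast of a future bit. Repeated forecasts carry out backward induction in an interactive proof. Interleaving them makes errors add across rounds instead of multiplying.

*Program games.* A program is a list of $\ell$ instructions of three kinds. Each instruction uses new agents.

- **Coin.** Nature outputs a uniform bit.
- **Gate.** An agent outputs a bit. It is paid 1 if this is the NAND of two specified earlier bits, and 0 otherwise.
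- **Forecast** of a specified later bit $Y\in\{0,1\}$. Two agents simultaneously output $a,b\in\{-1,1\}$. The first is paid $(3+a(Y-2b))/6$, and the second is paid $(1+ab)/2$.

The environment state holds the instruction counter and the latest outputs. Each machine stores the at most three bits that determine its payment. All payments occur on one final transition, after which the game is absorbed. This is an SGRRM of size polynomial in $\ell$, with machines of bounded size.

Take $\gamma=1-1/(2\ell)$, so that $\gamma^\ell\ge1/2$. In an $\epsilon$-NE, no agent can raise its expected payment by more than $2\epsilon$. A gate agent can always earn 1. Hence the event $\mathcal E$ that some gate errs has probability at most $2\ell\epsilon$.

**Lemma 3.** *In an $\epsilon$-NE, let $h$ be the history before a forecast of $Y$. Then $\mathbb E\big|\mathbb E[2b\mid h]-\mathbb E[Y\mid h]\big|\le200\epsilon$.*

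*Proof.* Given $h$, the actions $a$ and $b$ are independent, with means $\bar a$ and $\bar b$. Let $y_\pm\in[0,1]$ be the expectation of $Y$ if the first agent plays $\pm1$ and all others follow their policies. Put $G=y_++y_--4\bar b$ and
$$R_1=|G|-\bar aG,\qquad R_2=|\bar a|-\bar a\bar b .$$
By best responding at $h$, the two agents gain $R_1/12$ and $R_2/2$ respectively. Each moves only once, so $\mathbb ER_1\le24\epsilon$ and $\mathbb ER_2\le4\epsilon$.

If $\bar a\bar b\le\frac34|\bar a|$, then $|\bar a|\le4R_2$. Otherwise, $\bar b$ has the sign of $\bar a$ and $|\bar b|>3/4$. Then $G$ has the opposite sign and $|G|\ge1$, so $R_1\ge1$. In both cases $|\bar a|\le R_1+4R_2$.

Finally, $\mathbb E[Y\mid h]-2\bar b=G/2+\bar a(y_+-y_-)/2$, and $|G|\le R_1+6|\bar a|$. Hence $|\mathbb E[Y\mid h]-2\bar b|\le4R_1+14R_2$. Taking expectations completes the proof. ∎

*The interactive proof.* We use the protocol of Shen (1992) in the following form. There is a constant $d$ such that, from a quantified Boolean formula, one can compute in polynomial time:

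- a number of rounds $n$;
- a field $F$ whose size is a polynomially bounded power of two, with $|F|\ge10nd$;
- circuits $\psi_1,\dots,\psi_{n+1}$ for the verifier's checks.

Let $\mathcal C$ be the set of univariate polynomials over $F$ of degree at most $d$. For challenges $r_1,\dots,r_n\in F$ and a claim $v\in F$, define $w_{n+1}(r_{\le n},v)=\mathbf 1[v=\psi_{n+1}(r_{\le n})]$ and
$$f^*_{i,c}(r_{<i})=\mathbb E_{r_i}\,w_{i+1}(r_{\le i},c(r_i)),\qquad w_i(r_{<i},v)=\max_{c\in\mathcal C:\ \psi_i(r_{<i},c)=v}f^*_{i,c}(r_{<i}).$$
Here $r_i$ is uniform and an empty maximum is 0. The optimal acceptance probability $w_1(1)$ equals 1 for a true formula and is at most $nd/|F|\le1/10$ for a false one.

To obtain constant $d$, first write the quantifier-free part as a 3-CNF with boundedly many occurrences of each variable. This is done with innermost existential copies, chained by equivalences. Its arithmetization has bounded individual degree, and Shen's degree-reduction steps keep all messages of bounded degree. In particular, $|\mathcal C|$ is polynomial.

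*Proof of Theorem 3(a).* Let $J$ be the least power of two with $J\ge(60n|\mathcal C|)^2$. The program has blocks $i=1,\dots,n$. Block $i$ consists of $J$ sweeps followed by coins that generate $r_i$. Each sweep contains, for every $c\in\mathcal C$, one forecast of a bit $Y_{i,c}$ defined below.

Let $f_{i,c}$ be the average of $2b$ over the $J$ forecasts of $Y_{i,c}$, clipped to $[0,1]$. Put
$$\hat w_i(v)=\max_{c:\ \psi_i(r_{<i},c)=v}f_{i,c},\qquad \hat w_{n+1}(v)=w_{n+1}(r_{\le n},v).$$
These numbers are multiples of $1/J$. After the blocks, coins generate $\zeta$ uniformly in $\{0,1/J,\dots,1-1/J\}$. A circuit of gates then outputs the bits $Y_{i,c}$ and an answer bit. Outside $\mathcal E$, their values are
$$Y_{i,c}=\mathbf 1[\zeta<\hat w_{i+1}(c(r_i))],\qquad \text{answer}=\mathbf 1[\hat w_1(1)\ge1/2].$$
The length $\ell$ is polynomial. Set $\epsilon=1/(20n(2\ell+200|\mathcal C|))$ and fix any $\epsilon$-NE.

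Let $D_i=\max_v|\hat w_i(v)-w_i(r_{<i},v)|\in[0,1]$. Then $D_{n+1}=0$ and $D_i\le\max_c|f_{i,c}-f^*_{i,c}|$.

Fix $i$ and put $X=D_{i+1}+\mathbf 1_{\mathcal E}\in[0,2]$. Let $h_{t,c}$ be the history before the forecast for $c$ in sweep $t$ of block $i$. Write $M_{t,c}=\mathbb E[X\mid h_{t,c}]$, and let $M_t$ be the conditional expectation of $X$ at the start of that sweep. The challenge $r_i$ is uniform given $h_{t,c}$, and $\zeta$ is uniform given all the blocks. Therefore
$$\big|\mathbb E[Y_{i,c}\mid h_{t,c}]-f^*_{i,c}\big|\le M_{t,c}.$$
Clipping cannot increase the distance to $f^*_{i,c}\in[0,1]$. With $\bar b_{t,c}=\mathbb E[b_{t,c}\mid h_{t,c}]$, it follows that
$$D_i\le\frac1J\sum_tM_t+\frac1J\sum_{c\in\mathcal C}\Big(\sum_t|M_{t,c}-M_t|+2\Big|\sum_t(b_{t,c}-\bar b_{t,c})\Big|+\sum_t\big|2\bar b_{t,c}-\mathbb E[Y_{i,c}\mid h_{t,c}]\big|\Big).$$

We bound the three inner terms in expectation.

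- For fixed $c$, the differences $M_{t,c}-M_t$ are increments of one martingale over disjoint time intervals. Their second moments sum to at most $\operatorname{Var}X\le1$, so the first term is at most $\sqrt J$.
- The second is at most $2\sqrt J$, by orthogonality of martingale differences.
- The third is at most $200J\epsilon$, by Lemma 3.

Hence
$$\mathbb ED_i\le\mathbb ED_{i+1}+2\ell\epsilon+|\mathcal C|\big(3/\sqrt J+200\epsilon\big).$$
Summing over $i$ gives $\mathbb ED_1\le1/10$. The answer can be wrong only if $\mathcal E$ occurs or $D_1\ge2/5$. This has probability at most $1/20+1/4<1/3$.

An algorithm as in the theorem would therefore decide the formula with probability at least $0.9\cdot2/3=0.6$. This would place PSPACE in BPP. ∎

*Proof of Theorem 3(b).* Two agents, $\exists$ and $\forall$, choose their variables in the order of quantification. Gate agents then evaluate the quantifier-free part. Agent $\exists$ is paid the output bit and agent $\forall$ its complement. With $\ell$ moves in total, use the discount above and $\epsilon=1/(6(\ell+1))$.

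After every history of variable choices, the continuation is an $\epsilon$-CE. So some gate errs with conditional probability at most $2\ell\epsilon$. The agent with a winning strategy can thus earn at least $1-2\ell\epsilon$ by deviating to it. Under obedience it must earn at least $1-2\ell\epsilon-2\epsilon=2/3$. The output bit again decides the formula. ∎

## F Proof of Proposition 1 and Proposition 2

*Proof of Proposition 1.* Both agents have actions $\{0,1\}$, and the states are $d,o_0,o_1,o_2,c_0,c_1,c_2$. Fix $0<|\theta|<1$.

- From $d$, the game enters $o_j$ with probability $(1+a^{3-j}+\theta a^j)/8$ for $j=1,2$. Otherwise it enters $o_0$.
- From each $o_i$, it enters a uniformly random one of $c_0,c_1,c_2$.
- From each $c_i$, it returns to $d$.

Both machines have state set $\mathbb Z_3$ and start at 0. They add $i$ on entering $o_i$ or $c_i$, and add 0 on entering $d$. Agent $j$ earns 1 exactly when the increment is $j$.

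The two RM states always agree, so Assumption 3 holds. At each return to $d$, the RM state is uniform regardless of the actions. Each $o_i$ follows $d$ with probability at least $1/8$ under the action $(0,0)$. Thus every triple $(s,u,a)$ is reached within a bounded number of steps with probability bounded below, which gives Assumption 5.

Under any stationary profile, the continuation value at $(o_i,u)$ is independent of $i$ and $u$. Agent $j$'s stage payoff at $d$ is therefore $(a^{3-j}+\theta a^j)/8$ plus a constant.

- For $\theta>0$, the unique stage equilibrium is $(1,1)$, which is a global optimum.
- For $\theta<0$, it is $(0,0)$, which is a saddle point.

At the other states actions are irrelevant, so both alternatives hold there. The Nash Q-function is thus unique in each game. The values at $d$ for $\theta$ and $-\theta$ differ by at least $1/8$, so the Q-values at $c_i$ differ by at least $1/16$.

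The laws of $T$ steps in these two games are within total variation distance $T|\theta|$. For $|\theta|<1/(3T)$, no estimate can be within $1/40$ with probability $2/3$ in both. ∎

*Proof of Proposition 2.* Let $N=n+1$ and $\gamma=1-1/(2n)$, and let $f:\{0,1\}^n\to\{0,1\}$ be unknown. Nature reveals uniform bits $x_1,\dots,x_n$ in turn, and the machine of agent $i\le n$ stores $x_i$. All agents then choose bits simultaneously.

The next state is $(i,a^i,z)$, where $i$ is uniform in $\{1,\dots,n\}$ and $z=\mathbf 1[a^{n+1}=f(a^1,\dots,a^n)]$. The selected agent $i$ earns $\mathbf 1[a^i=x_i]$, and agent $n+1$ earns $z$. The game is then absorbed. These payments are discounted by $\gamma^n\ge1/2$.

In an $\epsilon$-CE, each agent $i\le n$ has $\Pr(a^i\ne x_i)\le2n\epsilon$, since it could always play $x_i$. By playing $f(x)$, agent $n+1$ would therefore obtain $z=1$ with probability at least $1-2n^2\epsilon$. Under obedience it must do so with probability at least $1-2n^2\epsilon-2\epsilon$. For $\epsilon=1/(60N^2)$, this gives
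$$\Pr(a^{n+1}=f(x))\ge1-4n^2\epsilon-2\epsilon\ge0.9 .$$

A learner that succeeds with probability $2/3$ thus predicts $f$ at a fresh uniform point with probability at least $0.6$. Each sample reveals at most one value of $f$. For uniformly random $f$, the prediction probability after $T$ samples is at most $\frac12+T2^{-n-1}$. Hence $T\ge2^n/5$. ∎
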